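\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}
\title{Vertically-Drifted First Arrival Position Channels: Capacity to Within
a Constant Gap Under a Second-Moment Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A first arrival position (FAP) channel carries information in the point where a
diffusing molecule hits an absorbing plane. We study its capacity under a
second-moment constraint when the drift points perpendicularly toward the
receiver or is zero. The gap between the capacity bounds of Lee, Lo, Wu and
Hsieh can be arbitrarily large. We give a new upper bound that exceeds the rate
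of a white Gaussian input by less than $0.054$ bit in a 2D medium, by less than
$0.098$ bit in a 3D medium, and by less than $0.51$ nat in any dimension. These
gaps hold for every drift strength, distance and second-moment budget. We prove
that the worst-case loss of the white Gaussian input tends to exactly $1/2$ nat
as the dimension grows. For budgets below an explicit threshold we determine the
capacity exactly: the unique optimal input is uniform on a single sphere.
\end{abstract}

\section{Introduction}

In molecular communication (MC), a transmitter sends messages by releasing
molecules into a fluid. One way to encode a message is to choose where a molecule
is released. Diffusion blurs this choice, and the channel capacity measures how
much of it the receiver can recover.

\subsection{Background on FAP Channel Capacity}

In a first arrival position (FAP) channel, an absorbing receiver records the
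point at which each molecule first reaches it \cite{lee2016,pandey}. Lee, Lo, Wu
and Hsieh \cite{LLWH} studied the vertically-drifted FAP (VDFAP) channel with a
$d$-dimensional planar receiver, normalized drift $u<0$, distance $\lambda$ and
second-moment budget $P$. Write $\bs N_\lambda$ for the noise at distance
$\lambda$. Their Theorems~1 and~2 state that the capacity $C$ satisfies
\begin{equation}\label{eq:old}
\sup_{0<\lambda'\le |u|P/d}h(\bs N_{\lambda+\lambda'})-h(\bs N_\lambda)
\;\le\; C\;\le\;
\frac d2\log\Big(2\pi e\Big(\frac Pd+\frac{\lambda}{|u|}\Big)\Big)-h(\bs N_\lambda).
\end{equation}
The upper bound diverges as $u\to0$, although $C$ stays bounded. It also fails to
vanish as $P\to0$.

The closest later work is that of Lee \cite{Lee26}, who analyzed the rate $I_G$
of a white Gaussian input for $u<0$. That paper shows that the upper bound in
\eqref{eq:old} exceeds $I_G$ by at most $d^3\lambda/(4|u|^3P^2)$, and by
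$O(P^{-4})$ as $P\to\infty$. It also computes the capacity $C_T\ge C$ of a
receiver that knows the hitting time $T$, and gives
$C_T-I_G\le I(T;\bs N_\lambda)<d/(4\lambda|u|)$. These results locate $C$
accurately when the budget is large or the drift is strong. Both explicit
estimates diverge as $u\to0$, and $I(T;\bs N_\lambda)$ itself exceeds one bit for
$d=2$ and $u=0$. The theorem of Zamir and Erez \cite{ZE} for arbitrary additive
noise gives $C-I_G\le d/2$ bits for all parameters. This is one bit in a 3D
medium, and it grows with the dimension.

For $d=1$ and $u=0$ the noise is Cauchy. Pang and Zhang \cite{PZ} bounded the
capacity in this case and found its slope at $P=0$. The support of optimal inputs
has been studied for scalar additive channels in \cite{FA}, and for the VDFAP
channel under a first-moment constraint in \cite{LeeRing}.

\subsection{Main Results of this Work}

All results concern the second-moment constraint and hold for every $u\le0$ and
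$\lambda>0$.
\begin{itemize}
\item \textbf{Improved bounds:} We prove $I_G\le C\le U$, where $U$ is a new
upper bound. The rate $I_G$ is always strictly above the lower bound in
\eqref{eq:old}. The bound $U$ never exceeds $C_T$ or the upper bound in
\eqref{eq:old} (Theorems~\ref{thm:lower} and~\ref{thm:upper}).
\item \textbf{Capacity to within a constant:} For every $P>0$, the gap $U-I_G$ is
below $0.054$ bit for $d=1$, below $0.098$ bit for $d=2$, and below $0.51$ nat
for all $d$. In addition, $I_G>U/2$. This is our main result
(Theorem~\ref{thm:gap}).
\item \textbf{Exact capacity for small budgets:} If
$P\le\frac{\lambda^2}{24}(1+\lambda|u|/d)^{-3/2}$, then $C=U$ and the unique
optimal input is uniform on the sphere of radius $\sqrt P$
(Theorem~\ref{thm:exact}).
\item \textbf{Sharpness in high dimension:} For fixed $u$, $\lambda$ and $P/d$,
we determine $C$ up to $o(1)$ as $d\to\infty$. It follows that
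$\sup_P(C-I_G)\to1/2$ nat (Theorem~\ref{thm:highd}).
\end{itemize}

We build on three known ideas: the duality method for capacity upper bounds
\cite{LM}, the Gaussian mixture form of FAP noise used in \cite{Lee26}, and the
log-convexity of Gaussian mixtures in the squared variable, which Eskenazis,
Nayar and Tkocz \cite{ENT} used to compare entropies.

\subsection{Organization of this Paper}

Section~\ref{sec:model} fixes the model. Section~\ref{sec:prop} gives three
lemmas on the noise. Section~\ref{sec:bounds} proves the capacity bounds and
estimates their gap, and Section~\ref{sec:tight} treats small budgets and high
dimension. Section~\ref{sec:num} evaluates the constants, and
Section~\ref{sec:conc} concludes. Two longer calculations are in the appendices.

\section{System Model}\label{sec:model}

\subsection{Communication Model}

We use the model of \cite{LLWH}. The transmitter and the receiver are parallel
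hyperplanes in $\R^{d+1}$ at distance $\lambda>0$. Thus $d=1$ describes a 2D
medium and $d=2$ a 3D medium. A molecule is released at $\bs X\in\R^d$ and
performs Brownian motion with variance rate $\sigma^2$ and constant drift normal
to the planes. The drift divided by $\sigma^2$ is $u\le0$, and negative values
point toward the receiver. The receiver observes only the first arrival position
\[
\bs Y=\bs X+\bs N,
\]
where $\bs N$ is independent of $\bs X$. The capacity is
\[
C=C^{(d)}(u,\lambda,P)=\sup_{\E\|\bs X\|^2\le P}I(\bs X;\bs Y).
\]
Logarithms are natural. Throughout, we put
\[
\alpha=\frac d2,\qquad n=\frac{d+1}2,\qquad s=\frac Pd .
\]
We write $\bs G$ for a standard Gaussian vector and $\bs S$ for a vector uniform
on the sphere of radius $\sqrt P$ in $\R^d$. For $d=1$ this sphere is
$\{\pm\sqrt P\}$. We write $\xi_\beta$ for a gamma variable with density
$\gamma_\beta(x)=x^{\beta-1}e^{-x}/\Gamma(\beta)$, and set $A=\xi_\alpha/\alpha$.
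These auxiliary variables are independent of each other and of the hitting time.

\subsection{The FAP Noise Distribution}

Let $T$ be the hitting time and $W=\sigma^2T$. The transverse motion is
independent of $T$, so $\bs N=\sqrt W\bs G$ in distribution
\cite[Sec.~II]{Lee26}. The density of $W$ is
\begin{equation}\label{eq:W}
\frac{\lambda e^{\lambda|u|}}{\sqrt{2\pi w^3}}
\exp\Big(-\frac{\lambda^2}{2w}-\frac{u^2w}{2}\Big),\qquad w>0 .
\end{equation}
The noise density $f$, and the output density $q_G$ for the input
$\mathcal N(\bs0,s\mathbb I_d)$, are therefore
\begin{equation}\label{eq:fq}
f(\bs y)=\E\frac{e^{-\|\bs y\|^2/(2W)}}{(2\pi W)^\alpha},\qquad
q_G(\bs y)=\E\frac{e^{-\|\bs y\|^2/(2(s+W))}}{(2\pi(s+W))^\alpha}.
\end{equation}
For $u<0$, $f$ is the $\mathrm{VDFAP}^{(d)}(u,\lambda)$ density of \cite{LLWH}.
For $u=0$ it is the isotropic Cauchy density.

All negative moments of $W$ are finite, and $\E W^{1/4}<\infty$. Hence every
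feasible input gives an output with a bounded density and a finite logarithmic
moment. So $h(\bs Y)$ and $h(\bs N)$ are finite, and
$I(\bs X;\bs Y)=h(\bs Y)-h(\bs N)$.

Dividing all lengths by $\sqrt s$ changes $(u,\lambda,s)$ to
$(u\sqrt s,\lambda/\sqrt s,1)$ and preserves mutual informations and relative
entropies. We may therefore assume $s=1$ in proofs when convenient. We then write
$V=1+W$ and $\theta=1/V$.

\section{Properties of VDFAP Distributions in the Squared Radius}\label{sec:prop}

\subsection{Preservation of Concavity}

The first lemma reduces the optimization over inputs to a single sphere. For
$\beta,w>0$ and $t\ge0$, let $K$ be an independent Poisson variable of mean
$t/w$, and define
\[
Q^\beta_w\varphi(t)=\E\,\varphi(w\,\xi_{\beta+K}).
\]
When $2\beta$ is an integer, the Poisson representation of the noncentral
chi-squared law gives
\begin{equation}\label{eq:Q}
Q^\beta_w\varphi\big(\tfrac12\|\bs x\|^2\big)
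=\E\,\varphi\big(\tfrac12\|\bs x+\sqrt w\,\bs G\|^2\big),\qquad
\bs x\in\R^{2\beta}.
\end{equation}

\begin{lma}[Preservation of Concavity]\label{lma:concave}
(i) If $\varphi$ is Lipschitz on $[0,\infty)$, then
$(Q^\beta_w\varphi)'=Q^{\beta+1}_w\varphi'$.

(ii) Let $\varphi$ be concave on $(0,\infty)$. Suppose that $\E\|\bs X\|^2=P$, or
that $\E\|\bs X\|^2\le P$ and $\varphi$ is nondecreasing. Then
\[
\E\big[\varphi(\tfrac12\|\bs X+\bs N\|^2)\,\big|\,W\big]\le
\E\big[\varphi(\tfrac12\|\bs S+\bs N\|^2)\,\big|\,W\big].
\]
\end{lma}

\begin{proof}
Let $c_k=\E\varphi(w\xi_{\beta+k})$. Since $\gamma_{b+1}'=\gamma_b-\gamma_{b+1}$,
integration by parts gives $c_{k+1}-c_k=w\,\E\varphi'(w\xi_{\beta+k+1})$.
Differentiating the Poisson series gives
$(Q^\beta_w\varphi)'=w^{-1}\E[c_{K+1}-c_K]$. This proves (i).

For (ii), first let $\varphi$ be Lipschitz. The variable $\xi_{\alpha+1+K}$
increases stochastically with $t$, and $\varphi'$ is nonincreasing. By (i),
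$Q^\alpha_w\varphi$ is concave, and it is nondecreasing if $\varphi$ is. Now apply
\eqref{eq:Q} and Jensen's inequality. A general concave $\varphi$ is a decreasing
limit of minima of finitely many of its tangent lines, so monotone convergence
completes the proof.
\end{proof}

This suggests a definition. A probability density $q$ on $\R^d$ is
\emph{admissible} if $q(\bs y)=\exp(-\psi(\|\bs y\|^2/2))$ for a concave
$\psi:[0,\infty)\to\R$. Integrability forces $\psi$ to be nondecreasing. Centered
isotropic Gaussian densities are admissible. So are $f$ and $q_G$, by
\eqref{eq:fq} and H\"older's inequality.

\subsection{The Output Density of a Gaussian Input}

Take $s=1$ and write $q_G(\bs y)=\exp(-\psi(\|\bs y\|^2/2))$, so that
\[
\psi(r)=\alpha\log(2\pi)-\log\E[\theta^\alpha e^{-r\theta}].
\]
Let $\E_r$ denote expectation under the law of $\theta$ reweighted by
$\theta^\alpha e^{-r\theta}$. Then
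\begin{equation}\label{eq:muv}
\mu(r):=\psi'(r)=\E_r\theta\in(0,1),\qquad
v(r):=-\psi''(r)=\Var_r\theta\in(0,\tfrac14].
\end{equation}
The gap between our bounds will be an average of $v$. The next lemma controls
such averages in terms of
\begin{equation}\label{eq:ad}
a_d=\frac{d}{16(d+3)}\Big[2+(d+1)\Big(\frac{d+1}{d+2}\Big)^{d+3}\Big].
\end{equation}

\begin{lma}[Average Curvature]\label{lma:curv}
If $\bs Z\in\R^{d+4}$ has a density that is a nonincreasing function of the
radius, then $\E\,v(\|\bs Z\|^2/2)\le4a_d/d$.
\end{lma}

\begin{proof}
By \eqref{eq:W}, the density of $\theta$ under $\E_r$ is proportional to
\[
\theta^{\alpha-1/2}(1-\theta)^{-3/2}
\exp\Big(-\frac{\lambda^2}{2(1-\theta)}-\frac{u^2}{2\theta}-r\theta\Big),
\qquad 0<\theta<1 .
\]
Its product with $\theta(1-\theta)$ vanishes at both endpoints, so the derivative
of that product integrates to zero. With $m(r)=\E_r[\theta(1-\theta)]$, this reads
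\[
n-\alpha\mu(r)-r\,m(r)=\E_r[\theta\,\chi(\theta)],\qquad
\chi(\theta)=\frac{\lambda^2}{2(1-\theta)}-\frac{u^2(1-\theta)}{2\theta^2}.
\]
The ratio $\E_r[\theta\chi(\theta)]/\mu(r)$ is the mean of $\chi(\theta)$ under
the weight $\theta^{\alpha+1}e^{-r\theta}$. Its derivative in $r$ is minus the
covariance of $\chi(\theta)$ and $\theta$ under that weight. Since $\chi$ is
increasing, the ratio is nonincreasing in $r$. Hence
$(n-rm(r))/\mu(r)\le n/\mu(0)$. Put $M(r)=\mu(0)-\mu(r)=\int_0^rv$. We obtain
\[
r\,m(r)\ge \frac{nM(r)}{\mu(0)}\ge nM(r).
\]
Because $v+m=\mu(1-\mu)\le1/4$, it follows that
\begin{equation}\label{eq:diffineq}
0\le(r^nM)'=r^{n-1}(rv+nM)\le r^n/4 .
\end{equation}

The law of $\bs Z$ is a mixture of uniform laws on centered balls, so it suffices
to treat one ball. Then $\|\bs Z\|^2/2$ has density
$(\alpha+2)c^{-\alpha-2}r^{\alpha+1}$ on an interval $[0,c]$. Let
$k(r)=(d+2)\sqrt r-(d+1)\sqrt c$. We have $k(c)c^n=c^{\alpha+1}$ and
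$k'(r)r^n=(\alpha+1)r^\alpha$. Two integrations by parts give
\[
\int_0^cr^{\alpha+1}v\dd r
=c^{\alpha+1}M(c)-(\alpha+1)\int_0^cr^\alpha M\dd r
=\int_0^ck\,(r^nM)'\dd r .
\]
Apply the lower bound in \eqref{eq:diffineq} where $k<0$ and the upper bound
where $k\ge0$. With $r=cz^2$ and $z_0=(d+1)/(d+2)$, the last integral is at most
\[
\frac{c^{\alpha+2}}2\int_{z_0}^1\big((d+2)z-(d+1)\big)z^{d+2}\dd z
=c^{\alpha+2}\,\frac{2+(d+1)z_0^{d+3}}{2(d+3)(d+4)} .
\]
Multiplying by $(\alpha+2)c^{-\alpha-2}$ gives $4a_d/d$.
\end{proof}

\subsection{The Output Density of a Spherical Input}

Let $q_S(\bs y)=\E f(\bs y-\bs S)$ be the density of $\bs S+\bs N$, and let
\begin{equation}\label{eq:P0}
P_0=\frac{\lambda^2}{24\,(1+\lambda|u|/d)^{3/2}} .
\end{equation}

\begin{lma}[Admissibility for Small Budgets]\label{lma:sphere}
If $0<P\le P_0$, then $q_S$ is admissible.
\end{lma}

The proof is in Appendix~\ref{app:sphere}.

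\section{Bounds on the Capacity of the VDFAP Channel}\label{sec:bounds}

In this section $d\ge1$, $u\le0$, $\lambda>0$ and $P>0$ are arbitrary. Let
\[
I_G=h(q_G)-h(\bs N)
\]
be the rate of the white Gaussian input. The proofs use the following function,
defined for $s=1$ and $\|\bs x\|^2/2=t$:
\[
F(t)=D\big(f(\cdot-\bs x)\,\|\,q_G\big)=\E\,Q^\alpha_W\psi(t)-h(\bs N).
\]
For the Gaussian input, $\|\bs X\|^2/2$ has the law of $\xi_\alpha$. Together with
Lemma~\ref{lma:concave}(i) and \eqref{eq:muv}, this gives
\begin{equation}\label{eq:F}
\E F(\xi_\alpha)=I_G,\qquad F'=\E\,Q_W^{\alpha+1}\mu\in(0,1),\qquad
-F''=\E\,Q_W^{\alpha+2}v\in(0,\tfrac14].
\end{equation}
Thus $F$ is finite, nonnegative, increasing and strictly concave.

\subsection{Lower Bound on Capacity}

The lower bound $I_G$ was used in \cite{Lee26}. We show that it always improves
\eqref{eq:old}. The argument is the vector form of an entropy comparison for
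scalar Gaussian mixtures in \cite{ENT}.

\begin{thm}[Lower Bound on $C$]\label{thm:lower}
We have $C\ge I_G$. If $u<0$, then $I_G$ is strictly larger than the lower bound
in \eqref{eq:old}.
\end{thm}

\begin{proof}
The Gaussian input is feasible, so $C\ge I_G$. Take $s=1$. The term of
\eqref{eq:old} indexed by $\lambda'$ is the rate of the input $\sqrt{W'}\bs G'$,
where $W'$ has density \eqref{eq:W} with $\lambda'$ in place of $\lambda$
\cite{LLWH}. Since $h(\bs Y)\le\E[-\log q_G(\bs Y)]$, this rate is at most
$\E F(W'\xi_\alpha)$. Hitting times increase with distance, so this expression is
largest at $\lambda'=|u|$. There $\E W'=\lambda'/|u|=1$, and strict concavity
gives $\E F(W'\xi_\alpha)<\E F(\xi_\alpha)=I_G$.
\end{proof}

\subsection{Upper Bound on Capacity}

Fix $\bs x_0$ with $\|\bs x_0\|^2=P$. For an admissible density $q$, define
\[
U(q)=D\big(f(\cdot-\bs x_0)\,\|\,q\big)=\E[-\log q(\bs S+\bs N)]-h(\bs N).
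\]
Let $U$ be the infimum of $U(q)$ over all admissible $q$.

\begin{thm}[Upper Bound on $C$]\label{thm:upper}
We have
\[
C\le U\le U(q_G)\le C_T:=\frac d2\,\E\log\Big(1+\frac sW\Big).
\]
If $u<0$, then $U$ is also at most the upper bound in \eqref{eq:old}.
\end{thm}

\begin{proof}
For a feasible input and an admissible $q$, Gibbs' inequality and
Lemma~\ref{lma:concave}(ii) give
\begin{equation}\label{eq:dual}
h(\bs Y)\le\E[-\log q(\bs Y)]\le\E[-\log q(\bs S+\bs N)].
\end{equation}
Hence $C\le U$. Joint convexity of relative entropy gives
\[
U(q_G)\le\E\,D\big(\mathcal N(\bs x_0,W\mathbb I_d)\,\|\,
\mathcal N(\bs0,(s+W)\mathbb I_d)\big)=C_T .
\]
If $u<0$, then $\E W=\lambda/|u|$. For the Gaussian density $q$ with covariance
$(s+\lambda/|u|)\mathbb I_d$, the value $U(q)$ is the upper bound in
\eqref{eq:old}.
\end{proof}

In particular, the estimates of \cite{Lee26} quoted in the introduction also
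apply to $U-I_G$.

\subsection{Gap Between the Bounds}

We use $q_G$ in low dimension. In high dimension we use a geometric mean of its
dilations,
\[
\bar q(\bs y)\propto\exp\E\log q_G(\sqrt A\,\bs y).
\]
Recall $a_d$ from \eqref{eq:ad}, and put
\[
b_d=\alpha\Big(\log\alpha-\frac{\Gamma'(\alpha)}{\Gamma(\alpha)}\Big),\qquad
\omega_d=1-\frac{\alpha^\alpha e^{-\alpha}}{\Gamma(\alpha+1)} .
\]

\begin{thm}[Capacity to Within a Constant]\label{thm:gap}
For all $d\ge1$, $u\le0$, $\lambda>0$ and $P>0$, the density $\bar q$ is
admissible, and
\begin{equation}\label{eq:three}
U(q_G)\le I_G+a_d,\qquad U(\bar q)\le I_G+b_d,\qquad \omega_d\,U(q_G)\le I_G .
\end{equation}
Consequently,
\[
I_G\le C\le U\le I_G+\min\{a_d,b_d\}<I_G+0.51 .
\]
Here $a_1=97/2592$ nat is less than $0.054$ bit, and $a_2=2777/40960$ nat is less
than $0.098$ bit. Moreover, $b_d<\frac12+\frac1{6d}$ and $\omega_d>\frac12$.
\end{thm}

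\begin{proof}
Take $s=1$, so that $U(q_G)=F(\alpha)$.

\emph{First inequality.} Let $\kappa(t)=\E(\xi_\alpha-t)_+-(\alpha-t)_+\ge0$. Its
integral over $(0,\infty)$ is $\frac12\Var\xi_\alpha=d/4$. Taylor's formula and
$\E\xi_\alpha=\alpha$ give
\begin{equation}\label{eq:gapint}
U(q_G)-I_G=F(\alpha)-\E F(\xi_\alpha)=\int_0^\infty\kappa(t)\,(-F''(t))\dd t .
\end{equation}
For $t\le\alpha$ we have
\[
\kappa(t)=\E(t-\xi_\alpha)_+
=\frac{t^{\alpha+1}}{\Gamma(\alpha)}\int_0^1(1-z)z^{\alpha-1}e^{-tz}\dd z ,
\]
and for $t\ge\alpha$ the function $\kappa$ is decreasing. So
$\kappa(t)/t^{\alpha+1}$ is nonincreasing on $(0,\infty)$. Equivalently,
$4\kappa/d$ is the density of $\|\bs Z_0\|^2/2$ for a vector
$\bs Z_0\in\R^{d+4}$ whose density is a nonincreasing function of the radius.

Let $\bs Z=\bs Z_0+\sqrt W\bs G$, with independent summands in $\R^{d+4}$. By
\eqref{eq:Q} and \eqref{eq:F}, the integral in \eqref{eq:gapint} equals
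$\frac d4\E\,v(\|\bs Z\|^2/2)$. The density of $\bs Z$ is again radially
nonincreasing. Indeed, the law of each summand is a mixture of uniform laws on
centered balls, and the overlap of two balls shrinks as their centers separate.
Lemma~\ref{lma:curv} now bounds \eqref{eq:gapint} by $a_d$.

\emph{Second inequality.} The function $\bar\psi(r)=\E\psi(Ar)$ is finite and
concave, and $b_d=-\alpha\E\log A$. By Jensen's inequality,
\[
e^{-b_d-\bar\psi(\|\bs y\|^2/2)}
=\exp\E\log\big(A^\alpha q_G(\sqrt A\,\bs y)\big)
\le\E\big[A^\alpha q_G(\sqrt A\,\bs y)\big].
\]
The right side integrates to one. Thus $\bar q$ is well defined and admissible,
and $-\log\bar q(\bs y)\le\bar\psi(\|\bs y\|^2/2)+b_d$. Given $W$, the mean of
$\|\bs S+\bs N\|^2/2$ is $\alpha V$. Concavity of $\bar\psi$ therefore gives
\[
\E[-\log\bar q(\bs S+\bs N)]\le\E\bar\psi(\alpha V)+b_d
=\E\psi(V\xi_\alpha)+b_d=h(q_G)+b_d .
\]

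\emph{Third inequality.} Since $F$ is nonnegative, increasing and concave,
$F(t)\ge F(\alpha)\min\{t/\alpha,1\}$. Take the expectation at $t=\xi_\alpha$ and
use $\E(\xi_\alpha-\alpha)_+=\alpha^\alpha e^{-\alpha}/\Gamma(\alpha)$.

\emph{The constants.} The inequality
$\log x-\Gamma'(x)/\Gamma(x)<\frac1{2x}+\frac1{12x^2}$ \cite[Sec.~5.11]{DLMF}
gives $b_d<\frac12+\frac1{6d}$. This is below $0.51$ for $d\ge17$. For $d\le16$,
the bound $(\frac{d+1}{d+2})^{d+3}<1/e$ gives $a_d<(2+17/e)/19<0.44$. Finally,
$\omega_d$ increases with $d$ because
$\log\alpha<\Gamma'(\alpha+1)/\Gamma(\alpha+1)$, and
$\omega_1=1-\sqrt{2/(\pi e)}>1/2$.
\end{proof}

\section{Tightness of the Bounds}\label{sec:tight}

\subsection{Exact Capacity for Small Budgets}

\begin{thm}[Optimality of a Single Sphere]\label{thm:exact}
Let $d\ge1$, $u\le0$, $\lambda>0$ and $0<P\le P_0$, with $P_0$ as in
\eqref{eq:P0}. Then
\[
C=U=h(\bs S+\bs N)-h(\bs N),
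\]
and the law of $\bs S$ is the unique capacity-achieving input distribution.
\end{thm}

\begin{proof}
By Lemma~\ref{lma:sphere}, $q_S$ is admissible. The value
$U(q_S)=h(q_S)-h(\bs N)$ is the rate of the feasible input $\bs S$, so
Theorem~\ref{thm:upper} gives the formula. An optimal input must give equality in
\eqref{eq:dual} with $q=q_S$, so its output density is $q_S$. The characteristic
function $\E e^{-W\|\bs\omega\|^2/2}$ of the noise never vanishes, so the output
law determines the input law.
\end{proof}

Thus, for $P\le P_0$, two antipodal release points are optimal in a 2D medium,
and one circle is optimal in a 3D medium. The choice $q=f$ gives the slope at
$P=0$, which extends the scalar Cauchy result of \cite{PZ}.

\begin{cor}[Slope at Zero Budget]
Let $J=\E\|\nabla\log f(\bs N)\|^2$. Then $C\le PJ/(2d)$ for all $P>0$, and
$C/P\to J/(2d)$ as $P\to0$.
\end{cor}

\begin{proof}
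Write $f(\bs y)=\exp(-\psi_0(\|\bs y\|^2/2))$ and $R=\|\bs N\|^2/2$. Then
$\psi_0'$ is bounded, $\psi_0'(R)=\E[1/W\mid R]$ and $J=2\E[R\psi_0'(R)^2]$. Let
$F_0(t)=D(f(\cdot-\bs x)\|f)$ for $\|\bs x\|^2/2=t$. By
Lemma~\ref{lma:concave}(i), $F_0$ is concave, with $F_0(0)=0$ and
\[
F_0'(0)=\E\psi_0'(W\xi_{\alpha+1})=\E\frac{R\,\psi_0'(R)}{\alpha W}=\frac Jd .
\]
Hence $C\le U(f)=F_0(P/2)\le PJ/(2d)$. Verd\'u's formula for a memoryless channel
with a zero-cost input \cite{Verdu} states that
$\lim_{P\to0}C/P=\sup_{\bs x\ne\bs0}D(f(\cdot-\bs x)\|f)/\|\bs x\|^2$. By
concavity, this supremum is $F_0'(0)/2$.
\end{proof}

\subsection{Capacity in High Dimension}

The next theorem shows that the limiting value $1/2$ of the gap in
Theorem~\ref{thm:gap} cannot be reduced.

\begin{thm}[High-Dimensional Expansion]\label{thm:highd}
Fix $u\le0$, $\lambda>0$ and $s>0$, and let $P=ds$. As $d\to\infty$,
\begin{align}
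I_G&=\Big(\frac d2-1\Big)\E\log\Big(1+\frac sW\Big)+o(1),\label{eq:IGd}\\
C&=\Big(\frac d2-1\Big)\E\log\Big(1+\frac sW\Big)
+\frac12\,\E\Big[\frac{s^2}{(s+W)^2}\Big]+o(1).\label{eq:Cd}
\end{align}
Consequently, $\sup_{P>0}(C-I_G)\to1/2$. The same limit holds if the supremum is
also taken over $u\le0$ and $\lambda>0$.
\end{thm}

\begin{proof}
The two expansions are proved in Appendix~\ref{app:highd}. They show that the
lower limit of either supremum is at least $\frac12\E[s^2/(s+W)^2]$ for every
$s$. This tends to $1/2$ as $s\to\infty$. By Theorem~\ref{thm:gap}, either
supremum is at most $\frac12+\frac1{6d}$.
\end{proof}

\section{Numerical Values of the Gap}\label{sec:num}

Table~\ref{tab:gap} evaluates the constants of Theorem~\ref{thm:gap}. Every entry
is a guarantee for all $u\le0$, $\lambda>0$ and $P>0$.

\begin{table}[ht]
\centering
\caption{Guarantees for the White Gaussian Input}\label{tab:gap}
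\begin{tabular}{|l|c|c|c|c|c|}
\hline
Receiver dimension $d$ & 1 & 2 & 3 & 8 & 100\\ \hline
Bound on $C-I_G$ from \cite{ZE} (bits) & 0.5 & 1 & 1.5 & 4 & 50\\ \hline
Bound on $C-I_G$ from Theorem~\ref{thm:gap} (bits)
 & 0.054 & 0.098 & 0.138 & 0.317 & 0.724\\ \hline
Lower bound on $I_G/C$ from Theorem~\ref{thm:gap}
 & 0.51 & 0.63 & 0.69 & 0.80 & 0.94\\ \hline
\end{tabular}
\end{table}

\section{Conclusion and Future Work}\label{sec:conc}

\subsection{Summary and Conclusion}

Under a second-moment constraint, the entropy difference $h(q_G)-h(\bs N)$ of two
explicit radial densities gives the VDFAP capacity to within $0.1$ bit in 2D and
3D media, and to within $0.51$ nat in any dimension. The guarantee is uniform in
the parameters and includes zero drift. For $P\le P_0$, a single sphere of release
points attains the capacity.

\subsection{Future Work}

We do not claim that $a_1$, $a_2$ or $P_0$ is optimal, and the exact capacity for
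$P>P_0$ remains open. A drift component parallel to the receiver destroys the
isotropy used in Lemma~\ref{lma:concave}, so that case needs a further argument.

\appendices

\section{Admissibility of the Output Density of a Small Sphere}\label{app:sphere}

We prove Lemma~\ref{lma:sphere} by showing that $\log q_S$ is convex in
$z=\|\bs y\|^2$. Its second derivative is a variance minus an error term. We bound
the variance from below by a Cram\'er--Rao argument.

Let $\zeta$ be one coordinate of a uniform point on the unit sphere of $\R^d$.
Define $H$ by
\[
e^{H(x)}=\E e^{2\sqrt x\,\zeta}
=\sum_{k\ge0}\frac{\Gamma(\alpha)\,x^k}{k!\,\Gamma(\alpha+k)}
=\prod_{k\ge1}\Big(1+\frac{4x}{j_k^2}\Big),
\]
where $j_k$ are the positive zeros of the Bessel function $J_{\alpha-1}$
\cite[Sec.~10.21]{DLMF}. The product shows that $H'$ and $-H''$ are positive and
decreasing. The series gives their values at zero, so
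\begin{equation}\label{eq:H}
0<H'\le\frac1\alpha,\qquad 0<-H''\le\frac1{\alpha^2(\alpha+1)} .
\end{equation}

Put $B=\lambda^2+P+z$ and $\Lambda(\tau)=H(Pz\tau^2)$. Substituting
$\tau=1/(2w)$ in \eqref{eq:fq} and averaging over $\bs S$ gives, up to a factor
independent of $z$,
\[
q_S(\bs y)\propto\int_0^\infty\tau^{n-1}
\exp\Big(-B\tau-\frac{u^2}{4\tau}+\Lambda(\tau)\Big)\dd\tau .
\]
The function $\Lambda$ is the cumulant generating function of the symmetric
variable $2\sqrt{Pz}\,\zeta$. It is therefore convex. Since $P\le\lambda^2/24$,
\begin{equation}\label{eq:Lam}
0\le\Lambda'\le2\sqrt{Pz}\le B\sqrt{\frac P{\lambda^2+P}}\le\frac B5 .
\end{equation}

In the rest of this appendix, $\tau$ has density proportional to the integrand
above, and $m_k=\E\tau^k$. Terms carrying a factor $u^2$ are absent when $u=0$.
Let $g(\tau)=\tau-P\tau^2H'(Pz\tau^2)$. Differentiating twice in $z$ and using
\eqref{eq:H} gives
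\begin{equation}\label{eq:second}
\frac{\partial^2\log q_S}{\partial z^2}
=\Var g(\tau)+P^2\,\E[\tau^4H''(Pz\tau^2)]
\ge\Var g(\tau)-\frac{P^2m_4}{\alpha^2(\alpha+1)} .
\end{equation}

Let $\ell(\tau)=n-B\tau+u^2/(4\tau)+\tau\Lambda'(\tau)$. Integration by parts
gives
\begin{equation}\label{eq:ibp}
\E[\ell\varphi]=-\E[\tau\varphi']
\end{equation}
for $\varphi=g$, for $\varphi=\ell$ and for $\varphi=\tau^k$ with $k\ge0$. When
$u\ne0$ it also holds for $\varphi=\tau^{-1}$. In each case the boundary terms
vanish.

\emph{Moment ratios.} Set $\rho_k=m_{k+1}/m_k$ and $\varepsilon=u^2m_{-1}/4$. For
$\varphi=\tau^k$, identity \eqref{eq:ibp} reads
\begin{equation}\label{eq:rec}
Bm_{k+1}-\E[\tau^{k+1}\Lambda']=(n+k)m_k+\frac{u^2}4m_{k-1}.
\end{equation}
Moments are log-convex in $k$, so $u^2m_{k-1}/(4m_k)\le\varepsilon$ for $k\ge0$.
With \eqref{eq:Lam} we obtain
\begin{equation}\label{eq:rho}
\rho_0\ge\frac{n+\varepsilon}B,\qquad
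\rho_k\le\frac54\cdot\frac{n+k+\varepsilon}B\quad(k\ge0).
\end{equation}
If $u\neq0$, then \eqref{eq:rec} with $k=-1$ and $n\ge1$ give
$B\ge u^2m_{-2}/4\ge u^2m_{-1}^2/4$. So in all cases
\[
\eta:=2\varepsilon/d\le|u|\sqrt B/d .
\]

\emph{The variance.} By \eqref{eq:ibp}, $\E\ell=0$ and
\[
\E\ell^2=\E\Big[B\tau+\frac{u^2}{4\tau}-\tau\Lambda'-\tau^2\Lambda''\Big]
\le n+2\varepsilon .
\]
By \eqref{eq:H}, $g'(\tau)\ge1-2P\tau/\alpha$. The Cauchy--Schwarz inequality and
\eqref{eq:ibp} now give
\[
\sqrt{(n+2\varepsilon)\Var g}\;\ge\;\E[\tau g']\;\ge\;
m_1\Big(1-\frac{2P\rho_1}\alpha\Big).
\]
Since $m_4/m_1^2=\rho_1\rho_2\rho_3/\rho_0$, the right side of \eqref{eq:second}
is nonnegative whenever
\begin{equation}\label{eq:suff}
P\bigg[\frac{2\rho_1}\alpha+\frac{\sqrt{\rho_2\rho_3}}\alpha
\sqrt{\frac{n+2\varepsilon}{\alpha+1}\cdot\frac{\rho_1}{\rho_0}}\,\bigg]\le1 .
\end{equation}

\emph{Verification of \eqref{eq:suff}.} From \eqref{eq:rho} and $d\ge1$,
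\begin{align*}
\frac{2\rho_1}\alpha&\le\frac5{2B}\Big(1+\frac3d+\eta\Big)\le\frac{10(1+\eta)}B,\\
\frac{\sqrt{\rho_2\rho_3}}\alpha&\le\frac5{4B}\Big(1+\frac6d+\eta\Big)
\le\frac{35}{4B}\Big(1+\frac\eta7\Big),\\
\frac{n+2\varepsilon}{\alpha+1}\cdot\frac{\rho_1}{\rho_0}
&\le\frac54\cdot\frac{n+1}{\alpha+1}\cdot\frac{n+2\varepsilon}n
\le\frac53(1+2\eta).
\end{align*}
The arithmetic--geometric mean inequality gives
$(1+\eta/7)^2(1+2\eta)\le(1+\eta)^3$. Also $10+\frac{35}4\sqrt{5/3}<22$. So the
bracket in \eqref{eq:suff} is at most $22(1+|u|\sqrt B/d)^{3/2}/B$. This
expression decreases in $B$, and $B\ge\lambda^2$. The left side of
\eqref{eq:suff} is therefore at most $22P/(24P_0)<1$. \hfill$\square$

\section{Derivation of the High-Dimensional Expansions}\label{app:highd}

Take $s=1$. For an output $\bs Y$, let $Z=\|\bs Y\|^2/d$. We use two standard
facts. First, polar coordinates give
\begin{equation}\label{eq:polar}
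h(\bs Y)\le h(Z)+(\alpha-1)\E\log Z+\log\frac{(\pi d)^\alpha}{\Gamma(\alpha)},
\end{equation}
with equality when $\bs Y$ is isotropic. Second, if positive variables $Z_d$
converge in law to $Z_\infty$ and $\sup_d\E Z_d^{1/4}<\infty$, then
\begin{equation}\label{eq:usc}
\limsup_{d\to\infty}h(Z_d)\le h(Z_\infty).
\end{equation}
Indeed, $h(Z_d)$ is $2\E\log(1+Z_d)$ minus the relative entropy of $Z_d$ with
respect to the density $(1+z)^{-2}$. The first term converges by uniform
integrability, and relative entropy is lower semicontinuous.

\emph{The Gaussian input.} For $\bs X=\bs0$ the variable $Z$ has the law of $WA$,
and for the Gaussian input it has the law of $VA$. Conditioning on $A$ shows that
both have entropy at least $h(W)+\E\log A$. Here $h(W)=h(V)$ is finite. By
\eqref{eq:usc}, both entropies tend to $h(W)$. Subtracting the two instances of
\eqref{eq:polar} proves \eqref{eq:IGd}. Since $(\alpha-1)\E\log A\to-1/2$, we also
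obtain, uniformly over feasible inputs,
\begin{equation}\label{eq:Igen}
I(\bs X;\bs Y)\le I_G+h(Z)-h(W)+(\alpha-1)\E\log\frac ZV+\frac12+o(1),
\end{equation}
with equality for isotropic inputs.

\emph{The spherical input.} For $\bs X=\bs S$, the variable $Z$ has the law of
\[
Z_S=1+2\sqrt{W/d}\;G_1+W\|\bs G\|^2/d .
\]
Given $W$, the ratio $L=Z_S/V$ has mean $1$ and variance $(1-\theta^2)/\alpha$.
Lemma~\ref{lma:concave}(ii), applied to the Gaussian input, gives
$\E\varphi(L)\le\E\varphi(A)$ for convex $\varphi$. Hence $\E(L-1)^6=O(d^{-3})$
and $\E(1+1/L)^2=O(1)$ as $d\to\infty$. For $x>0$,
\[
\Big|\log x-(x-1)+\frac{(x-1)^2}2\Big|
=\Big|\int_1^x\frac{(t-1)^2}t\dd t\Big|\le|x-1|^3\Big(1+\frac1x\Big).
\]
By the Cauchy--Schwarz inequality, the right side has mean $O(d^{-3/2})$ at
$x=L$. Therefore
\begin{equation}\label{eq:logL}
(\alpha-1)\E\log L\to-\tfrac12(1-\E\theta^2).
\end{equation}

Next we bound $h(Z_S)$ from below. Let $\delta=\sqrt d\,G_1/\|\bs G\|^2$, which
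tends to zero in probability. Completing the square shows that $Z_S$ equals
$(\|\bs G\|^2/d)(\sqrt W+\delta)^2$ plus a function of $\bs G$. For a constant
$x$, conditioning on the sign of $\sqrt W+x$ gives
\[
h\big((\sqrt W+x)^2\big)\ge\phi(x):=h(\sqrt W)+\E\log\big(2|\sqrt W+x|\big)
-H_{\mathrm b}\big(\Pr[\sqrt W<-x]\big),
\]
where $H_{\mathrm b}$ is the binary entropy function. The variable $\sqrt W$ has a
bounded density and a finite logarithmic moment. So $\phi$ is continuous and
bounded below, and $\phi(0)=h(W)$. We have
\[
h(Z_S)\ge h(Z_S\mid\bs G)\ge\E\log A+\E\phi(\delta),
\]
and Fatou's lemma gives $\liminf h(Z_S)\ge h(W)$. The equality case of
\eqref{eq:Igen} and \eqref{eq:logL} now yield
$\liminf(C-I_G)\ge\frac12\E\theta^2$.

\emph{The converse.} For each $d$, choose a feasible input with rate at least
$C-1/d$. Since $\E[Z\mid W]\le V$, we have $\E Z^{1/4}\le\E V^{1/4}$ and
$h(Z)\le2\E\log(1+Z)\le2\E\log(1+V)$. As $C\ge I_G$, inequality \eqref{eq:Igen}
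forces
\[
\E\log Z\ge\E\log V-O(1/d).
\]
Let $R_d=\|\bs X\|^2/d$ and $\Phi(t)=\E\log(t+W)$. Then
$\E[Z\mid\bs X,W]=R_d+W$, so Jensen's inequality gives
$\E\Phi(R_d)\ge\Phi(1)-O(1/d)$. Because $\E R_d\le1$ and $\Phi'(1)>0$, the
nonnegative variable
\[
\Phi(1)+\Phi'(1)(R_d-1)-\Phi(R_d)
\]
has mean $O(1/d)$. Strict concavity of $\Phi$ implies $R_d\to1$ in probability.
Given $(\bs X,W)$, the variance of $Z$ is $(4R_dW+2W^2)/d$. Hence $Z\to V$ in
law, and \eqref{eq:usc} gives $\limsup h(Z)\le h(W)$. By
Lemma~\ref{lma:concave}(ii), $\E\log Z\le\E\log Z_S$. Inserting these bounds and
\eqref{eq:logL} into \eqref{eq:Igen} gives
$\limsup(C-I_G)\le\frac12\E\theta^2$. This proves \eqref{eq:Cd}.
\hfill$\square$

\begin{thebibliography}{12}

\bibitem{lee2016}
Y.-C. Lee, C.-C. Chen, P.-C. Yeh, and C.-H. Lee, ``Distribution of first arrival
position in molecular communication,'' in \emph{Proc. IEEE Int. Symp. Inf.
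Theory}, 2016, pp.~1033--1037.

\bibitem{pandey}
N.~Pandey, R.~K. Mallik, and B.~Lall, ``Molecular communication: The first
arrival position channel,'' \emph{IEEE Wireless Commun. Lett.}, vol.~8, no.~2,
pp.~508--511, 2019.

\bibitem{LLWH}
Y.-C. Lee, Y.-F. Lo, J.-M. Wu, and M.-H. Hsieh, ``Characterizing first arrival
position channels: Noise distribution and capacity analysis,'' \emph{IEEE Trans.
Commun.}, vol.~72, no.~7, pp.~4010--4025, 2024; arXiv:2306.08353.

\bibitem{Lee26}
Y.-C. Lee, ``Capacity scaling laws for boundary-induced drift-diffusion noise
channels,'' arXiv:2602.07866, 2026.

\bibitem{ZE}
R.~Zamir and U.~Erez, ``A Gaussian input is not too bad,'' \emph{IEEE Trans. Inf.
Theory}, vol.~50, no.~6, pp.~1362--1367, 2004.

\bibitem{PZ}
S.~Pang and W.~Zhang, ``Information rates of channels with additive white Cauchy
noise,'' \emph{IEEE Commun. Lett.}, vol.~29, no.~1, pp.~115--119, 2025.

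\bibitem{FA}
J.~Fahs and I.~Abou-Faycal, ``On properties of the support of capacity-achieving
distributions for additive noise channel models with input cost constraints,''
\emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, pp.~1178--1198, 2018.

\bibitem{LeeRing}
Y.-C. Lee, ``A finite-to-infinite ring transition in first arrival position
channels under a mean radial displacement constraint,'' arXiv:2612.21295, 2026.

\bibitem{LM}
A.~Lapidoth and S.~M. Moser, ``Capacity bounds via duality with applications to
multiple-antenna systems on flat-fading channels,'' \emph{IEEE Trans. Inf.
Theory}, vol.~49, no.~10, pp.~2426--2467, 2003.

\bibitem{ENT}
A.~Eskenazis, P.~Nayar, and T.~Tkocz, ``Gaussian mixtures: Entropy and geometric
inequalities,'' \emph{Ann. Probab.}, vol.~46, no.~5, pp.~2908--2945, 2018.

\bibitem{DLMF}
F.~W.~J. Olver, D.~W. Lozier, R.~F. Boisvert, and C.~W. Clark, Eds., \emph{NIST
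Handbook of Mathematical Functions}. Cambridge Univ. Press, 2010.

\bibitem{Verdu}
S.~Verd\'u, ``On channel capacity per unit cost,'' \emph{IEEE Trans. Inf.
Theory}, vol.~36, no.~5, pp.~1019--1030, 1990.

\end{thebibliography}
\end{document}
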